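\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\Na}{N_{\mathrm{abs}}}
\newcommand{\Nr}{N_{\mathrm{rel}}}
\newcommand{\Nb}{N_{\mathrm{both}}}
\newcommand{\Ns}{N_{\mathrm{sol}}}

\title{On Fair Reward Sharing with Indivisible Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Hougaard and Pourpouneh characterize reward sharing schemes for mining pools by two fairness axioms, absolute and relative redistribution. Their rewards are perfectly divisible. This paper determines how far these axioms, imposed exactly, can be carried when awards are whole coins. Suppose that every round pays out $R\ge 3$ coins. The greatest round length up to which every share can be paid is $\sqrt{\pi R}+O(R^{1/14})$ under absolute redistribution, the number of divisors of $R$ under relative redistribution, and the least non-divisor of $R$ under both. No axiom that makes the earlier shares lose together allows more than $\fl{\sqrt{4R+1}}-1$. Equal sacrifice, for a concave utility that depends on $R$, comes within two shares of this bound. We also determine the four limits exactly when the manager may retain up to $E<R$ of the coins in each round.
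\end{abstract}

\noindent\textit{Keywords:} Blockchain, mining pools, fairness, indivisibilities, equal sacrifice, solidarity.

\noindent\textit{JEL Classification:} D63, D31, G20.

\section{Introduction}

Miners of Bitcoin and similar currencies join pools in order to steady their income. They prove their work by submitting partial solutions, called \emph{shares}. When a share turns out to be a full solution, the \emph{round} ends and the pool manager divides the reward according to a \emph{reward sharing scheme}.

Can, Hougaard and Pourpouneh \cite{CHP} study such schemes axiomatically. They assign awards to shares rather than to miners, and ask what should happen when a round lasts one share longer. \emph{Absolute redistribution} says that all earlier shares lose the same amount. \emph{Relative redistribution} says that they lose the same fraction. Together with four basic axioms, each condition characterizes a large class of schemes. The proportional scheme lies in both classes, and it is the only common member that pays every share. This last property, \emph{strict positivity}, matters because a miner has no reason to submit a share that earns nothing.

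\subsection{Coins and shares}

The awards in \cite{CHP} are real numbers, but a blockchain has a smallest unit of account, which we call a \emph{coin}. Bitcoin's block subsidy, for instance, is $312{,}500{,}000$ satoshis. With $R$ coins one can pay at most $R$ shares, so strict positivity must fail eventually. One might hope that a fair scheme lasts about that long.

It does not. For Bitcoin's subsidy, our results show that relative redistribution cannot keep paying every share beyond the first $66$. No axiom under which the earlier shares lose together gets beyond $35{,}354$. A pool of $10^5$ devices, each submitting a share every ten seconds, passes that number in four seconds.

\subsection{Our contribution}

The \emph{capacity} of a scheme is the greatest length up to which it pays every share of every round. We consider schemes that pay in whole coins and distribute between $R-E$ and $R$ coins in each round. The case $E=0$ is the fixed total reward of \cite{CHP}. A positive $E$ lets the manager keep some change.

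First, we find the greatest capacity exactly, for all $0\le E<R$, under absolute redistribution, under relative redistribution, and under both (Theorems \ref{thm:abs}--\ref{thm:both}). These correspond to the three characterizations in \cite{CHP}. The two axioms play parallel roles there, but with $E=0$ they are far apart. The first allows about $\sqrt{\pi R}$ shares and the second only $R^{o(1)}$.

Second, we ask whether a different fairness axiom could do better. Both axioms imply \emph{solidarity}, which only asks that the earlier awards move in the same direction. We find the exact capacity under solidarity as well (Theorem \ref{thm:sol}). For $E=0$ it is $2\sqrt R+O(1)$, so absolute redistribution already attains, asymptotically, the fraction $\sqrt\pi/2\approx0.886$ of the best possible. Equal sacrifice with a concave utility chosen for $R$ closes the remaining gap up to two shares (Theorem \ref{thm:sac}).

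Third, we determine how much change the manager must be allowed to keep in order to reach capacity $N$, for $N$ well above $\sqrt R\log R$ and well below $R$. It is asymptotically $N/\log(R/N)$ coins under either redistribution axiom, and $N/2$ under both (Corollary \ref{cor}).

The impossibility results hold even for schemes that use time signatures, hashes or other rounds. The schemes that attain them use only the rank of a share and the length of its round. All results concern the exact axioms. If losses may differ by one coin, rounding the proportional scheme is enough (Example \ref{ex:round}).

\subsection{Related literature}

The closest work is \cite{CHP}, from which we take the framework and the two redistribution axioms. Rosenfeld \cite{Ros} analyzes the schemes used in practice, Schrijvers et al.\ \cite{Sch} study incentive compatibility, and Fisch et al.\ \cite{FPS} study welfare. Rewards are divisible in all of these papers. We know of no earlier study of the redistribution axioms in whole coins.

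Our other conditions come from fair allocation: population monotonicity from Thomson \cite{Tho}, solidarity from Chun \cite{Chun}, and equal sacrifice in the form studied by Young \cite{You}. Indivisibility is known to restrict other systems of axioms severely, in apportionment \cite{BY} and in rationing \cite{Mou}.

For $E=0$, our recursion for absolute redistribution turns out to be a classical sieve, which also arises in the solitaire game Tchoukaillon \cite{BL,JTT,Li}. Erd\H{o}s and Jabotinsky \cite{EJ} proved that its $n$th term is $n^2/\pi+O(n^{4/3})$, so the constant $\pi$ is theirs. Broline and Loeb \cite{BL} state the error term $O(n)$. Their proof adds errors of order $n/\sqrt j$ over a growing number of indices $j$, and we have not been able to extract $O(n)$ from it. We do not use that statement. Instead we prove the error term $O(n^{8/7})$, which improves on \cite{EJ}. None of our exact formulas depends on this estimate.

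Section \ref{sec:model} sets up the model and Section \ref{sec:axioms} states the axioms. Section \ref{sec:results} contains the results, and Section \ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Model and notation}\label{sec:model}

A \emph{round} $P$ is a finite sequence of shares, ordered by submission time and ending with a full solution. A \emph{history} $H$ is a finite sequence of rounds. We write $P(s)$ for the round of a share $s$, and $\rho(s)$ for its rank in that round. A history $H'$ is an \emph{extension of $H$ at $P$} if it arises by appending one share to $P$, which then becomes the full solution. As in \cite{CHP}, a round can always be extended.

Throughout, $R$ and $E$ are integers with $0\le E<R$. Here $R$ is the block reward net of any fixed fee, and $E$ is the further amount that the manager may retain.

\begin{definition}
An \emph{$(R,E)$-scheme} assigns a nonnegative integer $\alpha(s,H)$ to every share $s$ of every history $H$, in such a way that every round $P$ of $H$ satisfies
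\[
R-E\le\sum_{s\in P}\alpha(s,H)\le R .
\]
A share is \emph{paid} if its award is positive. The \emph{capacity} of the scheme is the largest $N$ such that, in every history, all shares in rounds of length at most $N$ are paid.
\end{definition}

The capacity lies between $1$ and $R$. Call a scheme \emph{population monotone} if extending a round never raises an award in it. This property alone costs nothing.

\begin{example}\label{ex:round}
In a round of length $n$, give $\ce{(R-i+1)/n}$ coins to the share of rank $i$. This is the proportional scheme, rounded in favor of early shares. It is a population monotone $(R,0)$-scheme of capacity $R$. An earlier share always has zero or one coin more than a later one, so the losses from an extension differ by at most one coin.
\end{example}

We write $d(R)$ for the number of divisors of $R$, and $R\bmod m$ for the remainder of $R$ on division by $m$. Logarithms are natural, and a term $E\log(\cdot)$ is read as $0$ when $E=0$. The $O$-constants in the theorems are absolute.

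\section{Axioms}\label{sec:axioms}

Each axiom below is required for every history $H$, every round $P$ of $H$ and every extension $H'$ at $P$. The first two are those of \cite{CHP}.

\medskip
$\bullet$ \textbf{Absolute redistribution:} The difference $\alpha(s,H)-\alpha(s,H')$ is the same for all $s\in P$.

\medskip
$\bullet$ \textbf{Relative redistribution:} The ratio $\alpha(s,H')/\alpha(s,H)$ is the same for all $s\in P$ that are paid in $H$.

\medskip
Each of these equalizes losses on a particular scale. More generally, let $u$ be any strictly increasing real function on the positive integers.

\medskip
$\bullet$ \textbf{Equal sacrifice for $u$:} The difference $u(\alpha(s,H))-u(\alpha(s,H'))$ is the same for all $s\in P$ that are paid in both histories.

\medskip
The last axiom ignores the size of the losses.

\medskip
$\bullet$ \textbf{Solidarity:} The shares of $P$ that are paid in both histories all lose, or all gain, or all keep their awards.

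\medskip
Absolute and relative redistribution imply equal sacrifice for $u(x)=x$ and $u(x)=\log x$, respectively. Equal sacrifice for any $u$ implies solidarity.

To compute capacities it suffices to follow a single growing round.

\begin{definition}
A \emph{table of length $N$} is an array of positive integers $x_{n,i}$, $1\le i\le n\le N$, whose row sums lie in $[R-E,R]$. It satisfies one of the axioms if, for every $n<N$, the condition of that axiom holds between row $n$ and the first $n$ entries of row $n+1$.
\end{definition}

\begin{lemma}\label{lem:table}
Fix one or more of the axioms above. They are satisfied by some $(R,E)$-scheme of capacity at least $N$ if and only if they are satisfied by some table of length $N$. The scheme can then be chosen so that $\alpha(s,H)$ depends only on $\rho(s)$ and $|P(s)|$.
\end{lemma}

\begin{proof}
Given a scheme, take a history with a single share and extend it $N-1$ times. The awards form a table.

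Given a table, pay a round of length $n\le N$ according to row $n$. In a longer round, pay the first $N$ shares according to row $N$ and give the others nothing. Extending a round of length at least $N$ changes no award, so the axioms hold there too.
\end{proof}

A scheme obtained in this way satisfies the ordinality, round based rewards and budget limit axioms of \cite{CHP}. When $E=0$ it also satisfies fixed total reward. All tables constructed below give population monotone schemes.

\section{The capacity of fair schemes}\label{sec:results}

Let $\Na(R,E)$, $\Nr(R,E)$, $\Nb(R,E)$ and $\Ns(R,E)$ denote the greatest capacity of an $(R,E)$-scheme under absolute redistribution, relative redistribution, both of these, and solidarity.

\subsection{Absolute fairness}

Absolute redistribution preserves the differences between existing awards. Coins that one share holds in excess of another are therefore out of reach for the rest of the round. A good scheme should tie up as few coins as it can.

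Put $S_0=R$ and, for $n\ge1$,
\begin{equation}\label{eq:sieve}
T_n=\fl{S_{n-1}/n},\qquad S_n=\min\{S_{n-1},\,nT_n+E\}.
\end{equation}
Here $S_n$ counts the coins that are not yet tied up. Each of the $n$ shares receives $T_n$ of them, the manager holds at most $E$, and any remainder stays with the newest share for good. The resulting awards are
\begin{equation}\label{eq:abs}
x_{n,i}=T_n+(S_{i-1}-S_i).
\end{equation}

\begin{example}
For $R=16$ and $E=0$, the rows with $T_n\ge1$ are
\[
(16),\quad(8,8),\quad(5,5,6),\quad(3,3,4,6),\quad(2,2,3,5,4),\quad(1,1,2,4,3,5).
\]
\end{example}

Our first result says that this greedy scheme is optimal.

\begin{theorem}\label{thm:abs}
For all $0\le E<R$ we have $\Na(R,E)=\max\{n:T_n\ge1\}$. Moreover,
\[
\Na(R,E)=\sqrt{\pi R}+E\log\min\{E,R/E\}+O(E+R^{1/14}).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:abs}.
\end{proof}

For $E=0$, we have $S_k\ge z$ exactly when $S_{k-1}\ge k\ce{z/k}$. The least reward that allows capacity $n$ is therefore found by rounding $n$ up to a multiple of $n-1$, the result up to a multiple of $n-2$, and so on. This gives the Erd\H{o}s--Jabotinsky sequence $1,2,4,6,10,12,18,\dots$ (see \cite[Theorem 3.5]{JTT}). By Theorem \ref{thm:abs}, its $n$th term is $n^2/\pi+O(n^{8/7})$.

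\subsection{Relative fairness}

Relative redistribution preserves the ratios between existing awards. We may think of the shares as holding tickets of equal value, with every new share requiring new tickets. A total of $m$ tickets can be redeemed in whole coins only if $[R-E,R]$ contains a multiple of $m$.

Let $m_1<m_2<\dots$ be the integers $m\in\{1,\dots,R\}$ with $R\bmod m\le E$, and let $m_0=0$. Issuing as few tickets as possible gives
\begin{equation}\label{eq:rel}
x_{n,i}=(m_i-m_{i-1})\fl{R/m_n}.
\end{equation}

\begin{theorem}\label{thm:rel}
For all $0\le E<R$ we have
\[
\Nr(R,E)=\#\{1\le m\le R: R\bmod m\le E\}.
\]
In particular $\Nr(R,0)=d(R)$. Moreover, $\Nr(R,E)=E\log(R/E)+O(E+R^{1/3}\log 2R)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:rel}.
\end{proof}

With a fixed total, the capacity is thus $R^{o(1)}$. If $R$ is prime, it is $2$.

\subsection{Both axioms together}

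Two unequal awards cannot fall by the same amount and by the same fraction. Under both axioms, the awards therefore freeze as soon as they differ. Let $q(R,E)$ be the least positive integer $m$ with $R\bmod m>E$. This is the first length at which equal division is impossible, and $E+2\le q(R,E)\le R+1$.

\begin{theorem}\label{thm:both}
For all $0\le E<R$ we have $\Nb(R,E)=\min\{R,\,E+q(R,E)\}$. In particular, for $R\ge3$, $\Nb(R,0)$ is the least positive integer that does not divide $R$. If $E/R^{1/3}\to\infty$ and $E/R\to0$, then $\Nb(R,E)\sim2E$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:both}.
\end{proof}

Since $\operatorname{lcm}(1,\dots,n)=e^{(1+o(1))n}$, the capacity with a fixed total is at most $(1+o(1))\log R$.

\subsection{Other notions of fairness}

One might blame these limits on the two scales that \cite{CHP} uses to measure losses. The next theorem bounds what any other choice can achieve.

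\begin{theorem}\label{thm:sol}
For all $0\le E<R$ we have
\begin{equation}\label{eq:sol}
\Ns(R,E)=\min_{\tau=1,2,\dots}\Big(\fl{R/\tau}+\sum_{t=1}^{\tau-1}\big(1+\fl{E/t}\big)\Big).
\end{equation}
In particular $\Ns(R,0)=\fl{\sqrt{4R+1}}-1$. Moreover,
\[
\Ns(R,E)=2\sqrt R+E\log\min\{E,R/E\}+O(E+1).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sol}.
\end{proof}

Equal sacrifice is much more demanding than solidarity, because one utility function must account for all the losses in all extensions. Even so, it nearly reaches the bound.

\begin{theorem}\label{thm:sac}
For every $R\ge2$ there are a concave, strictly increasing $u$ and an $(R,0)$-scheme that satisfies equal sacrifice for $u$ and has capacity at least $\Ns(R,0)-2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sac}.
\end{proof}

A few exceptions to solidarity do not remove the square root barrier.

\begin{prop}
Let $E=0$. A table of length $N$ violates solidarity in at least $N^2/(4R)-1$ of its steps from one row to the next.
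\end{prop}
\begin{proof}
If there are $v$ violations, they cut the rows into $v+1$ runs. Consider a run $a,\dots,b$. The total is fixed and each new share is paid, so all old awards fall at each step of the run. Hence $k(b-k+1)\le R$ for $a\le k\le b$.

If $a\le\ce{b/2}$, then $k=\ce{b/2}$ gives $b^2\le4R$. Otherwise $b<2a$, and $b^2-(a-1)^2\le3a(b-a+1)\le3R$. Summing $b^2-(a-1)^2$ over the runs gives $N^2\le4R(v+1)$.
\end{proof}

Finally, we read the theorems as bounds on the change that the manager must be allowed to keep.

\begin{corollary}\label{cor}
Let $R\to\infty$, $N/(\sqrt R\log R)\to\infty$ and $N/R\to0$. The least $E$ that allows capacity at least $N$ is $(1+o(1))N/\log(R/N)$ under each of absolute redistribution, relative redistribution and solidarity. Under both redistribution axioms it is $(1+o(1))N/2$.
\end{corollary}
\begin{proof}
Fix $c>0$ and let $E=\fl{cN/\log(R/N)}$. Then $E/\sqrt R\to\infty$, $E=o(N)$ and $\log(R/E)\sim\log(R/N)$. By Theorems \ref{thm:abs}, \ref{thm:rel} and \ref{thm:sol}, each of the three capacities is $(c+o(1))N$. By Theorem \ref{thm:both}, the same holds for $\Nb$ when $E=\fl{cN/2}$. Capacities are nondecreasing in $E$, so it remains to let $c$ tend to $1$ from either side.
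\end{proof}

\section{Conclusion}\label{sec:concl}

With divisible rewards, both redistribution axioms are compatible with paying every share. With whole coins and a fixed total, they are compatible with it only up to the lengths in Table \ref{tab}. A pool that wants longer rounds must let its fee vary, keep its accounts in a finer unit, or accept that an extension charges some shares and spares others. We leave open whether a single utility function, independent of $R$, allows capacity $(2-o(1))\sqrt R$ under equal sacrifice with a fixed total.

\begin{table}[ht]
\centering
\caption{Greatest capacity when every round pays exactly $R\ge3$ coins.}\label{tab}
\medskip
\begin{tabular}{llrr}
\hline
Axiom & Capacity & $R=16$ & $R=312{,}500{,}000$\\ \hline
Population monotonicity & $R$ & 16 & $312{,}500{,}000$\\
Solidarity & $\fl{\sqrt{4R+1}}-1$ & 7 & $35{,}354$\\
Absolute redistribution & $\sqrt{\pi R}+O(R^{1/14})$ & 6 & main term $\approx 31{,}333$\\
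Relative redistribution & $d(R)$ & 5 & 66\\
Both redistribution axioms & least non-divisor of $R$ & 3 & 3\\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{BY} M. L. Balinski and H. P. Young. \emph{Fair Representation}. Yale University Press, 1982.
\bibitem{Bou} J. Bourgain. Decoupling, exponential sums and the Riemann zeta function. \emph{J. Amer. Math. Soc.} 30 (2017), 205--224.
\bibitem{BL} D. M. Broline and D. E. Loeb. The combinatorics of Mancala-type games: Ayo, Tchoukaillon, and $1/\pi$. \emph{UMAP J.} 16 (1995), 21--36. arXiv:math/9502225.
\bibitem{CHP} B. Can, J. L. Hougaard and M. Pourpouneh. On reward sharing in blockchain mining pools. \emph{Games Econ. Behav.} 136 (2022), 274--298. We follow the version arXiv:2107.05302.
\bibitem{Chun} Y. Chun. The solidarity axiom for quasi-linear social choice problems. \emph{Soc. Choice Welf.} 3 (1986), 297--310.
\bibitem{EJ} P. Erd\H{o}s and E. Jabotinsky. On sequences of integers generated by a sieving process. \emph{Indag. Math.} 20 (1958), 115--128.
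\bibitem{FPS} B. Fisch, R. Pass and a. shelat. Socially optimal mining pools. \emph{WINE} 2017. arXiv:1703.03846.
\bibitem{GK} S. W. Graham and G. Kolesnik. \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press, 1991.
\bibitem{JTT} B. Jones, L. Taalman and A. Tongen. Solitaire Mancala games and the Chinese remainder theorem. \emph{Amer. Math. Monthly} 120 (2013), 706--724. Numbering as in arXiv:1112.3593.
\bibitem{Li} S. Li. Asymptotics of the Tchoukaillon array and a conjecture of Beluhov. arXiv:2608.17517, 2026.
\bibitem{Mou} H. Moulin. Priority rules and other asymmetric rationing methods. \emph{Econometrica} 68 (2000), 643--684.
\bibitem{Ros} M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.
\bibitem{Sch} O. Schrijvers, J. Bonneau, D. Boneh and T. Roughgarden. Incentive compatibility of Bitcoin mining pool reward functions. \emph{Financial Cryptography} 2016.
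\bibitem{Tho} W. Thomson. The fair division of a fixed supply among a growing population. \emph{Math. Oper. Res.} 8 (1983), 319--326.
\bibitem{Vor} G. Voronoi. Sur un probl\`eme du calcul des fonctions asymptotiques. \emph{J. Reine Angew. Math.} 126 (1903), 241--282.
\bibitem{You} H. P. Young. Distributive justice in taxation. \emph{J. Econ. Theory} 44 (1988), 321--335.
\end{thebibliography}

\section*{Appendix}
\appendix

By Lemma \ref{lem:table}, it suffices to work with tables.

\section{Proof of Theorem \ref{thm:abs}}\label{app:abs}

By \eqref{eq:sieve}, the sequences $S_n$ and $T_n$ are nonincreasing, and
\begin{equation}\label{eq:sandwich}
nT_n\le S_n\le nT_n+E .
\end{equation}
Let $A=\max\{n:T_n\ge1\}$.

\medskip\noindent\textbf{Construction.}
For $n\le A$ the entries \eqref{eq:abs} are positive. Row $n$ sums to $nT_n+R-S_n$, which lies in $[R-E,R]$ by \eqref{eq:sandwich}. From row $n$ to row $n+1$, every entry falls by $T_n-T_{n+1}$. Hence $\Na(R,E)\ge A$.

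\medskip\noindent\textbf{Upper bound.}
Take a table of length $N$ that satisfies absolute redistribution. Let $t_n$ be the least entry of row $n$, and put
\[
\sigma_0=R,\qquad\sigma_n=R-\sum_{i\le n}(x_{n,i}-t_n).
\]
The bounds on the row sums say that $nt_n\le\sigma_n\le nt_n+E$. For $i<n$, absolute redistribution gives
\[
x_{n,i}-t_n\ge x_{n,i}-\min_{j<n}x_{n,j}=x_{n-1,i}-t_{n-1},
\]
so $\sigma_n\le\sigma_{n-1}$. If $\sigma_{n-1}\le S_{n-1}$, it follows that $t_n\le\fl{S_{n-1}/n}=T_n$, and then that $\sigma_n\le\min\{S_{n-1},nT_n+E\}=S_n$. By induction, $1\le t_N\le T_N$. Thus $N\le A$.

\medskip\noindent\textbf{Asymptotics.}
Let a superscript $0$ refer to \eqref{eq:sieve} with $E=0$. The following lemma, proved in Appendix \ref{app:sieve}, settles that case.

\begin{lemma}\label{lem:sieve}
$A^0=\sqrt{\pi R}+O(R^{1/14})$.
\end{lemma}

Now let $E\ge1$. We need three facts, in which $b$ and $\tau$ are positive integers.

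\medskip\noindent\emph{(i) For all $n$, $T^0_n\le T_n\le T^0_n+E$.}

The first inequality holds because $S_n$ is nondecreasing in $S_{n-1}$ and in $E$. The second holds for $n=1$. If it holds for $n-1$, then $S_{n-1}\le(n-1)T_{n-1}+E\le S^0_{n-1}+nE$, which gives it for $n$.

\medskip\noindent\emph{(ii) If $T_b\le\tau$, then $A\le b-1+\tau+E(1+\log\tau)$.}

Suppose that $T_m=T_{m'}=t\ge1$ with $m\le m'$. Then $m't\le S_{m'}\le S_m\le mt+E$. So the value $t$ is taken at most $1+E/t$ times. Summing over $t\le\tau$ bounds the number of indices from $b$ to $A$.

\medskip\noindent\emph{(iii) If $b\ge E$ and $T_b\ge\tau$, then $A\ge b-1+E\log\tau$.}

We prove by induction that
\begin{equation}\label{eq:ind}
n\ge b+E\log\frac{\tau}{T_n+1}\qquad\text{for all }n\ge b,
\end{equation}
and then take $n=A+1$. Put $t=T_n+1$, so that $S_{n-1}<nt$. We may assume $t<\tau$, which implies $n>b$. If $S_{n-1}=S_b$, then $n>b\tau/t\ge b+E\log(\tau/t)$.

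Otherwise $S_{n-1}=mT_m+E$ for some $m$ with $b<m<n$. Put $v=T_m+1\ge t$. If $v>t$, then $m\ge E$ gives
\[
n>\frac{m(v-1)+E}{t}=m+\frac{m(v-1-t)+E}{t}\ge m+E\,\frac{v-t}{t}\ge m+E\log\frac vt .
\]
The resulting inequality $n>m+E\log(v/t)$ also holds if $v=t$. Combining it with \eqref{eq:ind} for $m$ proves \eqref{eq:ind} for $n$.

\medskip\noindent\textbf{Case 1: $E\le A^0/2$.}
The sequence $T^0_n$ decreases strictly while it is positive. By (i), we therefore have $T_{A^0+1-E}\ge E$ and $T_{A^0+1}\le E$. Facts (iii) and (ii) now give
\[
A=A^0+E\log E+O(E).
\]
Since $E=O(\sqrt R)$, we have $\log E=\log\min\{E,R/E\}+O(1)$. The formula follows from Lemma \ref{lem:sieve}.

\medskip\noindent\textbf{Case 2: $E>A^0/2$.}
Here $\sqrt R=O(E)$. For $n\le E$ we have $S_n=R$, so $T_E=\fl{R/E}$. Facts (ii) and (iii) with $b=E$ give
\[
A=E\log(R/E)+O(E+R/E)=E\log(R/E)+O(E).
\]
Since $\log(R/E)=\log\min\{E,R/E\}+O(1)$ and $\sqrt{\pi R}=O(E)$, the formula follows. \qed

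\section{Proof of Lemma \ref{lem:sieve}}\label{app:sieve}

As in \cite{EJ,BL}, the constant $\pi$ comes from a Wallis product that tracks the places where the common loss changes. What we add is cancellation among the rounding errors. Write $\psi(z)=z-\fl z-\frac12$. We use $X\ll Y$ for $X=O(Y)$, and $X\asymp Y$ for $X\ll Y\ll X$.

\medskip\noindent\textbf{A known estimate} \cite[Lemma 4.3]{GK}.
Let $(k,l)$ be an exponent pair and let $\sigma>0$. There are $p_0$ and $\eta>0$ with the following property. Let $M\ge1$, $y>0$ and $\varphi(x)=\pm yx^{-\sigma}$. Let $f$ be a smooth real function on an interval $I\subseteq[M,2M]$, with $|f^{(p)}-\varphi^{(p)}|\le\eta|\varphi^{(p)}|$ for $1\le p\le p_0$. Then, with $F=yM^{-\sigma}$,
\begin{equation}\label{eq:GK}
\sum_{n\in I}\psi(f(n))\ll_{k,l,\sigma} F^{k/(k+1)}M^{l/(k+1)}+M/F .
\end{equation}
Adding a constant to $f$ does not affect the hypothesis. The statement for one sign of $\varphi$ implies it for the other, because $\psi(-z)=-\lim_{\epsilon\downarrow0}\psi(z-\epsilon)$.

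The pair $(\frac12,\frac12)$ is a classical exponent pair \cite{GK}. Bourgain \cite{Bou} proved that $(\frac{13}{84}+\epsilon,\frac{55}{84}+\epsilon)$ is one for small $\epsilon>0$. By convexity, together with the classical pair $(\frac16,\frac23)$, so is $(\frac4{25},\frac{33}{50})$. For this pair the right side of \eqref{eq:GK} is
\begin{equation}\label{eq:beta}
F^\beta M^{(1+\beta)/2}+M/F,\qquad\beta=\tfrac4{29}<\tfrac17 .
\end{equation}

In our sums, each argument of $\psi$ depends on the earlier rounding errors. The next lemma shows that this costs only a constant factor.

\begin{lemma}\label{lem:feedback}
Let $C\ge1$, and let $y_1,\dots,y_m,f_1,\dots,f_m$ be real numbers with $m\le M$. Put $W_n=\max_{0\le r\le n}|\sum_{i\le r}\psi(y_i)|$. Suppose that $|y_n-f_n|\le CW_{n-1}/M$ for all $n$. Suppose also that $|\sum_{n\in I}\psi(f_n+c)|\le V$ for all intervals $I\subseteq\{1,\dots,m\}$ and all real $c$. Then $W_m\ll_CV+1$.
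\end{lemma}

\begin{proof}
This is trivial if $M<4C$. Otherwise, cut the indices into $O(C)$ consecutive blocks of at most $M/(4C)$ terms. Let $W$ and $W'$ be the values of $W_n$ just before a block and at its end, and put $\epsilon=CW'/M$. Since $z-\psi(z)$ is nondecreasing, every $n$ in the block satisfies
\[
\psi(f_n+\epsilon)-2\epsilon\le\psi(y_n)\le\psi(f_n-\epsilon)+2\epsilon .
\]
Summing over initial parts of the block gives $W'\le W+V+W'/2$, that is, $W'\le2W+2V$. Iterating over the blocks proves the lemma.
\end{proof}

For the rest of this section $E=0$, $R$ is large and $K=\fl{R^{1/3}}$. We drop the superscript $0$. Thus $S_n=nT_n$, and for $n\ge2$,
\[
T_n=\fl{(n-1)T_{n-1}/n}=T_{n-1}-\delta_n,\qquad\delta_n=\ce{T_{n-1}/n}.
\]
The losses $\delta_n$ are nonincreasing and eventually zero.

\medskip\noindent\textbf{Step 1: the first $K$ shares.}
Put $Q_n=S_n+n(n+1)/4$. Since $S_{n-1}-S_n=n\delta_n-T_{n-1}$, we have
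\[
Q_{n-1}-Q_n=n\psi(y_n),\qquad y_n=-\frac{T_{n-1}}n=\frac14-\frac{Q_{n-1}}{n(n-1)} .
\]
In particular $Q_n=R+O(K^2)\asymp R$ for $n\le K$.

Let $M<K$ be a power of two and consider the range $M<n\le\min\{2M,K\}$. Put $f(x)=\frac14-Q_M/(x(x-1))$. Let $W$ be the largest absolute partial sum of the $\psi(y_i)$ in this range before $n$. Partial summation gives $|Q_{n-1}-Q_M|\le4MW$, and so $|y_n-f(n)|\le4W/M$.

Once $M$ exceeds an absolute constant, \eqref{eq:GK} applies to $f$ with $\sigma=2$ and $F\asymp R/M^2$. For smaller $M$ the sums are $O(1)$. Also $M/F\ll1$. By \eqref{eq:beta} and Lemma \ref{lem:feedback}, all partial sums of $\psi(y_n)$ in the range are $O(R^\beta M^{(1-3\beta)/2})$. Hence $Q$ changes by $O(R^\beta M^{3(1-\beta)/2})$ over the range. Summing over $M$ gives
\begin{equation}\label{eq:step1}
S_K+K^2/4=R+O(R^{(1+\beta)/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: a recursion in the size of the loss.}
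For integers $j\ge0$, put $U_j=\min_{n\ge1}(T_n+jn)$, and let $n_j$ be the least $n\ge1$ with $\delta_{n+1}\le j$. The losses are at least $j+1$ up to index $n_j$ and at most $j$ afterwards. So both $U_j$ and $U_{j+1}$ are attained at $n_j$, and
\[
U_{j+1}=U_j+n_j,\qquad U_1=n_0=A+1 .
\]
Let $j\ge1$ and $n=n_j$. Then $T_n\le j(n+1)$. If $n\ge2$, then $T_{n-1}>jn$ and therefore $T_n\ge j(n-1)$. The latter inequality is trivial for $n=1$. Thus $|U_{j+1}-(2j+1)n_j|\le j$, which means that $n_j=\fl{U_{j+1}/(2j+1)+\frac12}$. Consequently
\begin{equation}\label{eq:U}
U_j=\frac{2j}{2j+1}U_{j+1}+\psi\Big(\frac12+\frac{U_{j+1}}{2j+1}\Big).
\end{equation}

Define
\[
g(x)=\frac{\Gamma(x+\frac12)}{\sqrt\pi\,\Gamma(x+1)}=\frac1\pi\int_0^\infty\frac{e^{-xv}\,dv}{\sqrt{e^v-1}},\qquad a_j=\frac1{2j\,g(j)} .
\]
Differentiation under the integral and dominated convergence show that, as $x\to\infty$, each derivative of $g$ is asymptotic to the same derivative of $(\pi x)^{-1/2}$. We have $a_1=1$ and $a_{j+1}=\frac{2j}{2j+1}a_j$. By Stirling's formula,
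\[
a_j^2=\frac\pi{4j}\Big(1+\frac1{4j}+O(j^{-2})\Big).
\]
In terms of $Z_j=a_jU_j$, equation \eqref{eq:U} reads
\begin{equation}\label{eq:Z}
Z_j=Z_{j+1}+a_j\,\psi\big(\tfrac12+g(j)Z_{j+1}\big),\qquad Z_1=A+1 .
\end{equation}

\medskip\noindent\textbf{Step 3: joining the two recursions.}
Let $J=\delta_{K+1}$ and $w=T_K/K=S_K/K^2$. Then $w\asymp K$ and $J=w+O(1)$. The minimum $U_J$ is attained at $n=K$, so
\[
U_J^2=K^2(w+J)^2=4wJK^2\big(1+O(K^{-2})\big).
\]
Therefore
\[
Z_J^2=\pi S_K\Big(1+\frac1{4w}+O(K^{-2})\Big)=\pi\Big(S_K+\frac{K^2}4\Big)+O(K).
\]
By \eqref{eq:step1}, $Z_J=\sqrt{\pi R}+O(R^{\beta/2})$.

\medskip\noindent\textbf{Step 4: the remaining shares.}
By \eqref{eq:Z}, $Z_j=Z_J+O(\sqrt J)\asymp\sqrt R$ for $1\le j\le J$. Let $M<J$ be a power of two and let $M'=\min\{2M,J\}$. Go through the range $M\le j<M'$ in decreasing order, and put
\[
y_j=\tfrac12+g(j)Z_{j+1},\qquad f(x)=\tfrac12+g(x)Z_{M'} .
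\]
Let $W$ be the largest absolute partial sum of the $\psi(y_i)$ met before $j$. The weights $a_i$ are monotone, and both $a_i$ and $g(j)$ are $O(M^{-1/2})$. Partial summation therefore gives
\[
|y_j-f(j)|=g(j)\,|Z_{j+1}-Z_{M'}|\ll W/M .
\]

For $M$ above an absolute constant, \eqref{eq:GK} applies to $f$ with $\sigma=\frac12$ and $F\asymp\sqrt{R/M}$. Again $M/F\ll1$, and bounded $M$ contribute $O(1)$. By \eqref{eq:beta} and Lemma \ref{lem:feedback}, all partial sums in the range are $O(R^{\beta/2}M^{1/2})$. Hence $|Z_M-Z_{M'}|\ll R^{\beta/2}$. There are $O(\log R)$ ranges, so
\[
A+1=Z_1=\sqrt{\pi R}+O(R^{\beta/2}\log R).
\]
Since $\beta/2<1/14$, the lemma follows. \qed

\section{Proof of Theorem \ref{thm:rel}}\label{app:rel}

\textbf{Construction.}
The entries \eqref{eq:rel} are positive integers. Row $n$ sums to $m_n\fl{R/m_n}=R-(R\bmod m_n)$, which lies in $[R-E,R]$. From one row to the next, all old entries are multiplied by the same factor.

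\medskip\noindent\textbf{Upper bound.}
Take a table that satisfies relative redistribution. Divide row $n$ by the greatest common divisor of its entries. Call the resulting vector $v_n$, and let $\mu_n$ be the sum of its entries. The sum of row $n$ is a multiple of $\mu_n$ in $[R-E,R]$. Hence $\mu_n\le R$ and $R\bmod\mu_n\le E$.

The first $n$ entries of $v_{n+1}$ form an integer vector $\lambda v_n$ with $\lambda>0$. The entries of $v_n$ have greatest common divisor $1$, so $\lambda$ is an integer. The last entry of $v_{n+1}$ is positive, and therefore $\mu_{n+1}>\mu_n$. Thus the $\mu_n$ are distinct members of $\{m_1,m_2,\dots\}$.

\medskip\noindent\textbf{Asymptotics.}
Let $G=E+1$. The interval $(R-G,R]$ contains $G/m+O(1)$ multiples of $m$. It contains at least one if $m\le G$, and at most one if $m>G$. Counting the pairs $(m,t)$ with $m\mid t$ and $t$ in this interval gives
\[
\Nr(R,E)=G+\sum_{R-G<t\le R}d(t)-\sum_{m\le G}\Big(\frac Gm+O(1)\Big).
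\]
Voronoi \cite{Vor} proved that $\sum_{t\le x}d(t)=x\log x+(2\gamma-1)x+O(x^{1/3}\log2x)$ for $x\ge1$, where $\gamma$ is Euler's constant. So the first sum is $G\log R+O(G+R^{1/3}\log2R)$. The second is $G\log G+O(G)$. Finally, $G\log(R/G)=E\log(R/E)+O(\log2R)$. \qed

\section{Proof of Theorem \ref{thm:both}}\label{app:both}

Write $q=q(R,E)$.

\medskip\noindent\textbf{Construction.}
For $n<q$, let every entry of row $n$ be $\fl{R/n}$. If $q=R+1$, this table has length $R$ and we are done. Otherwise, let row $q$ consist of $q-1$ ones followed by $\max\{1,R-E-q+1\}$. Its sum is $\max\{q,R-E\}$. Form further rows by appending a one each time, until the sum is $R$. The length of the table is
\[
q+R-\max\{q,R-E\}=\min\{R,E+q\}.
\]
At every step the old entries either are equal before and after, or do not change. So both axioms hold.

\medskip\noindent\textbf{Upper bound.}
Take a table of length $N$ that satisfies both axioms. Clearly $N\le R$. Suppose $N\ge q$. There is no multiple of $q$ in $[R-E,R]$, so row $q$ has two different entries $x$ and $x'$. If $\theta$ is the common ratio in the next step, then absolute redistribution gives $(1-\theta)x=(1-\theta)x'$, so $\theta=1$. The same argument applies to all later steps. Each row after row $q$ therefore raises the sum by at least one, and $N\le q+E$.

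If $E=0$ and $R\ge3$, then $R-1$ does not divide $R$, so the minimum equals $q$.

\medskip\noindent\textbf{Asymptotics.}
Let $G=E+1$ and $h=\min\{G,q-1-G\}\ge0$. For $G<m\le G+h$ we have $\fl{R/m}-\fl{(R-G)/m}=1$. Summing over these $m$ gives
\[
\frac{h^2}{4G}\le\sum_m\Big(1-\frac Gm\Big)=\sum_m\Big(\psi\Big(\frac{R-G}m\Big)-\psi\Big(\frac Rm\Big)\Big)\ll R^{1/3}+\frac{G^2}R=o(G).
\]
Here we used \eqref{eq:GK} with the pair $(\frac12,\frac12)$, $\sigma=1$, $M=G$ and $F\asymp R/G$. Hence $h=o(G)$. It follows that $q\sim E$ and $\Nb(R,E)\sim2E$. \qed

\section{Proof of Theorem \ref{thm:sol}}\label{app:sol}

Put $\nu(t)=0$ for $t>R$, and for $t=R,R-1,\dots,1$ put
\[
\nu(t)=\min\big\{\fl{R/t},\ \nu(t+1)+1+\fl{E/t}\big\}.
\]
Then $\nu$ is nonincreasing, and $\nu(1)$ is the right side of \eqref{eq:sol}.

\medskip\noindent\textbf{Construction.}
The blocks $\{n:\nu(t+1)<n\le\nu(t)\}$ partition $\{1,\dots,\nu(1)\}$. Suppose that the block of $t$ is nonempty and runs from $m$ to $m'$. For $n$ in this block, let all entries of row $n$ equal $t$, except that
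\[
x_{n,m}=R-(m'-1)t .
\]
This entry is at least $t$, because $m't\le R$. The row sum is $R-(m'-n)t$, which lies in $[R-E,R]$ because $m'-m\le E/t$. Within a block no old entry changes. On entering the block of $t$, every old entry falls from at least $t+1$ to $t$. So solidarity holds.

\medskip\noindent\textbf{Upper bound.}
We first check, by downward induction on $t$, that
\begin{equation}\label{eq:nu}
\nu(t)\ge\min\{\fl{R/t},E\}.
\end{equation}
This is clear for $t>R$. Let $a=\fl{R/(t+1)}$. If $a\ge E$, then $\nu(t)\ge\nu(t+1)\ge E$. If $a<E$, then $\nu(t+1)\ge a$. As $R\le a(t+1)+t$, we get $\fl{R/t}\le a+1+\fl{E/t}$, and so $\nu(t)=\fl{R/t}$.

Now take a table of length $N$ that satisfies solidarity, and let $t_n$ be the least entry of row $n$. We show by induction that $n\le\nu(t_n)$, which gives $N\le\nu(1)$.

Write $t=t_n$. Clearly $n\le\fl{R/t}$. Let $m\le n$ be the last index at which the old entries fell on passing from row $m-1$ to row $m$, or $m=1$ if there is none. Between rows $m$ and $n$ no entry falls, and the row sum grows by at most $E$.

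\medskip\noindent\textbf{Case 1: the old entries rise at some step between rows $m$ and $n$.}
Each of the first $m$ shares gains at least one coin, and each later share is paid. So $n\le E$, and \eqref{eq:nu} gives $n\le\nu(t)$.

\medskip\noindent\textbf{Case 2: no old entry changes between rows $m$ and $n$.}
Then $(n-m)t\le E$. If $m>1$, all entries of row $m-1$ are at least $t+1$. By induction, $m-1\le\nu(t_{m-1})\le\nu(t+1)$. The bound $m-1\le\nu(t+1)$ also holds for $m=1$. Hence $n\le\nu(t+1)+1+\fl{E/t}$, and so $n\le\nu(t)$.

\medskip\noindent\textbf{The case $E=0$.}
The minimum in \eqref{eq:sol} is at least $N$ exactly when $\tau(N+1-\tau)\le R$ for all $\tau$. This says that $\fl{(N+1)^2/4}\le R$, or equivalently $(N+1)^2\le4R+1$.

\medskip\noindent\textbf{Asymptotics for $E\ge1$.}
Let $\Phi(\tau)$ be the expression minimized in \eqref{eq:sol}. The function $\phi(\tau)=R/\tau+E\log\tau$ decreases up to $\tau=R/E$ and increases afterwards.

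Suppose $E\le\sqrt R$. Then $\Phi(\ce{\sqrt R})\le2\sqrt R+E(1+\log E)$. For every $\tau$,
\[
\Phi(\tau)\ge R/\tau+\tau+E\log\min\{\tau,E\}-E-2 .
\]
If $\tau\ge E$, we use $R/\tau+\tau\ge2\sqrt R$. If $\tau<E$, we use $\phi(\tau)\ge\phi(E)\ge2\sqrt R-E+E\log E$. In both cases $\Phi(\tau)\ge2\sqrt R+E\log E-2E-2$.

Suppose $E>\sqrt R$. Then $\Phi(\ce{R/E})\le E\log(R/E)+3E$. For every $\tau$ we have $\Phi(\tau)\ge\phi(\tau)-1\ge E\log(R/E)$. Since $2\sqrt R=O(E)$, the formula holds in this range too. \qed

\section{Proof of Theorem \ref{thm:sac}}\label{app:sac}

Let $h\ge1$ be the largest integer with $h(h+1)\le R$, and put $Y=R-h(h-1)\ge2h$. Define
\[
u(x)=x\quad\text{for }x\le Y,\qquad u\big(Y+j(j+1)\big)=Y+j\quad\text{for }j=0,1,2,\dots,
\]
and interpolate linearly. The successive slopes are $1,\frac12,\frac14,\frac16,\dots$, so $u$ is concave and strictly increasing. We build a table of length $2h-1$ in which every old entry loses exactly one unit of utility at every step.

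\medskip\noindent\textbf{Rows $n\le h$.}
Put
\[
x_{n,1}=Y+(h-n)(h-n+1),\qquad x_{n,i}=2h-n\quad(2\le i\le n).
\]
The row sum is $Y+h(h-1)=R$. The first entry has utility $Y+h-n$. The others are below $Y$ and have utility $2h-n$. So each utility falls by one from a row to the next.

\medskip\noindent\textbf{Rows $h<n\le2h-1$.}
Take one coin from each old entry, and give these $n-1$ coins to the new share. The row sum remains $R$, and
\[
x_{n,1}=Y-(n-h),\qquad x_{n,i}=2h-n\quad(2\le i\le h),\qquad x_{n,i}=2i-1-n\quad(h<i\le n).
\]
From row $h$ onward all entries lie in $[1,Y]$, where $u$ is the identity. So each utility again falls by one at every step.

\medskip
Finally, $R<(h+1)(h+2)$ gives $4R+1<(2h+3)^2$. By Theorem \ref{thm:sol}, $\Ns(R,0)\le2h+1$. The table therefore has length at least $\Ns(R,0)-2$. \qed

\end{document}
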